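\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distributed Nash equilibrium seeking with polylogarithmic gains for randomly placed players on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected gradient play with average tracking is known to reach the Nash equilibrium of a strongly monotone aggregative game if the tracking gain dominates the inverse spectral gap of the network. On a ring of $N$ players, this gain is of order $N^2$. We remove the spectral gap from the gain condition when players are assigned to nodes at random. The algorithm runs a fixed number of trackers with dyadically spaced gains and averages the resulting gradients. We consider smooth constrained games that remain strongly monotone under shifts of the aggregate, with bounded strategy sets unless the coupling is affine. On every connected undirected graph, gains of order $\log^2N$ give exponential convergence with high probability, and the time-averaged mean square error per player is $O(T^{-1/2})$ uniformly in $N$. The constants depend on the game constants and the aggregate dimension, and the largest gain is exponential in the squared coupling strength. For a scalar aggregate with affine coupling, one tracker and polynomial constants suffice. On $d$-dimensional tori, the gain needed by these algorithms has exact order $(\log N)^{2/d}$. The main theorem extends to balanced digraphs with bounded sector constant. It fails on directed rings and for adversarial placement.
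\end{abstract}

\section{Introduction}

In an aggregative game, each cost depends on the other players only through a population average. Cournot markets and demand response are standard examples. When no coordinator announces the average, the players can estimate it by exchanging messages whose size does not grow with the population \cite{Koshal,Ye,Liang17,Deng}.

Liang, Yi, Hong and Peng \cite{Liang} combined projected gradient play with linear average tracking and proved exponential convergence under local constraints. Their tracking gain must satisfy
\begin{equation}\label{eq:old}
\beta>\frac{2\kappa_2\kappa_3}{\mu\lambda_2},
\end{equation}
where $\mu,\kappa_2,\kappa_3$ are constants of the game and $\lambda_2$ is the spectral gap of the graph. Since time can be rescaled, the gain measures how much faster the players must communicate than they act. On a ring, \eqref{eq:old} makes this ratio grow like $N^2$. Later fixed-parameter methods treat coupled constraints, discrete time and acceleration \cite{Gadjov,BBG,Carnevale,Tatarenko}, but their parameter conditions still involve global properties of the graph. Adaptive gains \cite{DePersis,Bianchi} remove the need to know $\lambda_2$, without showing that a small gain is enough.

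We ask whether the network really has to mix before the players move. We keep the game and the graph fixed, and assign the players to the nodes by a uniformly random permutation. One then expects that about $\log N$ nearby players already resemble the population. The obstacle is that individual players may be destabilizing, while the slow modes of a tracker feed delayed information back into a nonlinear game. The contributions are as follows.

\begin{itemize}
\item We replace the tracker of \cite{Liang} by a bank of trackers with gains $\beta,2\beta,\dots,2^{q-1}\beta$. In the gain condition, $1/\lambda_2$ is then replaced by the time a random walk needs to spread over $O(\log N)$ nodes. This time is $O(\log^2N)$ on every connected undirected graph with edge weights at least one. With high probability the convergence is exponential, and there is also an error bound independent of $N$ (Theorem \ref{thm:main}). Nonlinear vector aggregates and convex constraints are allowed. We require smooth data, strong monotonicity under shifts of the aggregate, and bounded strategy sets unless the coupling is affine. The number $q$ is quadratic in the coupling strength $\kappa_2\kappa_3/\mu$. On balanced digraphs the parameters also depend on a sector constant.

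\item For a scalar aggregate with affine coupling on an undirected graph, the original algorithm of \cite{Liang} already converges exponentially with a gain of this order, with high probability (Theorem \ref{thm:scalar}).

\item For this family of algorithms, the order $(\log N)^{2/d}$ obtained on $d$-dimensional tori is sharp. A gain polynomial in $N$ is necessary if the placement is adversarial or the graph is a directed ring (Theorem \ref{thm:lower}).
\end{itemize}

Local graph quantities have replaced the spectral gap in gossip averaging \cite{Berthier} and in decentralized stochastic optimization \cite{Vogels}. Those works are the closest in spirit, but there every local objective is convex. To our knowledge, no comparable gain condition was known for games, where monotonicity is a property of the whole population.

Section 2 collects the tools and Section 3 states the problem. Section 4 gives the algorithm and its analysis. Section 5 contains the examples that prove the lower bounds, and Section 6 concludes.

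\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $P_\Omega$ for the projection onto a closed convex set $\Omega$, which is nonexpansive. An $N\times N$ matrix acts on stacked vectors in $\mathbb R^{Nm}$ through its Kronecker product with $I_m$. The letter $C$ denotes absolute constants that may change from line to line.

Consider a strongly connected weight-balanced digraph on $N$ nodes whose positive weights $a_{ij}$ are at least one. Let $L$ be its Laplacian and $S=(L+L^T)/2$. Then $S$ is the Laplacian of a connected undirected graph with weights at least $1/2$. Its smallest positive eigenvalue is $\lambda_2$. Put $\|f\|_S^2=f^*Sf$, and let $f_\lambda$ be the component of $f$ in the $\lambda$-eigenspace of $S$.

The \emph{sector constant} $\chi\ge1$ (see \cite{KLO}) is the least number such that
\[
|f^*Lg|\le\chi\|f\|_S\|g\|_S\qquad\text{for all complex } f,g.
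\]
It equals one for undirected graphs. The matrices $H_t=e^{-tS}$ are symmetric and doubly stochastic. For $k\ge1$, define the \emph{spreading time}
\[
\tau(k)=\min\Big\{t\ge0:\ \max_i\,(H_{2t})_{ii}\le\frac1N+\frac1k\Big\}.
\]
Thus every row $p$ of $H_{\tau(k)}$ satisfies $\|p-\mathbf 1/N\|^2\le1/k$. Bounds of the following kind are known \cite{Lyons}; we include the short proof.

\begin{lemma}\label{lem:graph}
Let $\Pi_a$ be the spectral projector of $S$ for $(0,a]$. Then $(\Pi_a)_{ii}\le3\sqrt a$ for all $i$. Moreover, $\lambda_2\ge1/(9N^2)$ and
\[
\tau(k)\le\min\Big\{4k^2,\ \frac{\ln k}{2\lambda_2}\Big\}.
\]
On the undirected torus $\mathbb Z_n^d$ with unit weights and $n\ge\max\{3,2k^{1/d}\}$, we have $\tau(k)\le16k^{2/d}$.
\end{lemma}

\begin{proof}
Let $f$ be the $i$th column of $\Pi_a$, and suppose $M=f_i=\|f\|^2>0$. Since $f\perp\mathbf 1$, a simple path joins $i$ to a node where $f$ is negative. Summing the differences of $\max\{f,0\}^2$ along it and using Cauchy--Schwarz gives
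\[
M^2\le\sqrt2\|f\|_S\cdot2\|f\|\le\sqrt{8a}\,M.
\]
This proves the first claim. Taking the trace at $a=\lambda_2$ proves the second. Next,
\[
(H_{2t})_{ii}-\frac1N=\int_0^\infty2te^{-2ta}(\Pi_a)_{ii}\,da\le\min\{2t^{-1/2},e^{-2\lambda_2t}\}.
\]
On the torus, $H_{2t}$ is a tensor product, so $(H_{2t})_{ii}\le(1/n+2t^{-1/2})^d$.
\end{proof}

A \emph{signal} is a locally square integrable function on $\mathbb R$ that vanishes for $t<0$. Put $\Delta_hf(t)=f(t)-f(t-h)$ and
\[
\|f\|_T^2=\int_0^T\|f(t)\|^2dt,\qquad
[f]_T^2=\int_0^\infty\|\Delta_hf\|_T^2\,\frac{dh}{h^{5/4}}.
\]
Keeping only the lags $h>t$ gives
\begin{equation}\label{eq:hardy}
[f]_T^2\ge4\int_0^T\|f(t)\|^2t^{-1/4}dt\ge4T^{-1/4}\|f\|_T^2.
\end{equation}
By Plancherel's theorem, $[f]_\infty^2$ is an absolute multiple of $\int|\omega|^{1/4}\|\hat f(\omega)\|^2d\omega$ for $f\in L^2$. The reflected signal $f^\sharp(t)=f(\min\{t,2T-t\})$ satisfies
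\begin{equation}\label{eq:reflect}
[f^\sharp]_\infty^2\le4[f]_T^2.
\end{equation}
Indeed, $2[f]_T^2$ is the integral of $\|f(t)-f(t')\|^2|t-t'|^{-5/4}$ over $(-\infty,T]^2$, and folding the line at $T$ does not increase distances.

\section{Problem Formulation}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and pays $J_i(x)=\vartheta_i(x_i,\sigma(x))$, where
\[
\sigma(x)=\frac1N\sum_{i=1}^N\varphi_i(x_i)\in\mathbb R^m.
\]
Let $\Omega=\prod_i\Omega_i$. A Nash equilibrium is a profile in $\Omega$ at which each $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\Omega_i$. A player who believes that the aggregate is $\eta_i$ computes the gradient
\[
G_i(x_i,\eta_i)=\nabla_{x_i}\vartheta_i(x_i,\eta_i)+\frac1NV_i(x_i)^T\nabla_\sigma\vartheta_i(x_i,\eta_i),
\]
where $V_i$ is the Jacobian of $\varphi_i$. Let $G(x,\eta)$ and $\varphi(x)$ be the stacked maps, and let $F(x)=G(x,\mathbf 1\otimes\sigma(x))$. We use the following assumptions.

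\medskip
\noindent\textbf{A1}: Each $\Omega_i$ is a nonempty closed convex set.

\noindent\textbf{A2}: Each $\vartheta_i$ is differentiable, and $G_i$ and $\varphi_i$ are continuously differentiable. We write $D_i$ and $U_i$ for the Jacobians of $G_i$ in $x_i$ and $\eta_i$.

\noindent\textbf{A3}: For every $s\in\mathbb R^m$, the map $x\mapsto G(x,\mathbf 1\otimes(\sigma(x)+s))$ is $\mu$-strongly monotone on $\Omega$.

\noindent\textbf{A4}: On $\Omega\times\mathbb R^{Nm}$, $G$ is $\kappa_1$-Lipschitz in $x$ and $\kappa_2$-Lipschitz in $\eta$. Each $\varphi_i$ is $\kappa_3$-Lipschitz on $\Omega_i$. These constants and $\mu$ are positive.

\noindent\textbf{A5}: The graph is strongly connected and weight-balanced, and its positive weights are at least one.

\noindent\textbf{A6}: For $x_i\in\Omega_i$, both $D_i$ and $U_i$ are $\kappa_4$-Lipschitz in $\eta_i$. If $\kappa_4>0$, there is an $R$ such that $\|\varphi_i\|\le R$ on $\Omega_i$ and $\kappa_3\operatorname{diam}\Omega_i\le R$ for all $i$.
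\medskip

We call the coupling \emph{affine} if $\kappa_4=0$. Then $G_i(x_i,\eta_i)=G_i(x_i,0)+U_i\eta_i$ with $U_i$ constant, and \textbf{A3} is just the strong monotonicity of $F$ assumed in \cite{Liang}. This case includes all quadratic games with linear aggregation. In general \textbf{A3} is stronger than the assumption in \cite{Liang}: monotonicity must survive an exogenous shift of the aggregate, such as a base load.

Under \textbf{A1}--\textbf{A3} there is a unique Nash equilibrium $x^*$, characterized by $x^*=P_\Omega(x^*-\alpha F(x^*))$ for any $\alpha>0$ \cite{Facchinei}. Put
\[
\sigma^*=\sigma(x^*),\qquad\kappa=\kappa_1+\kappa_2\kappa_3,\qquad\rho=\max\{1,\kappa_2\kappa_3/\mu\}.
\]
We exclude the case where $\Omega$ is a point, so $\mu\le\kappa$.

\emph{Random placement} means that the players are assigned to the nodes by a uniformly random bijection. By conditioning, this covers exchangeable populations whose realizations satisfy the assumptions. Once placed, players are labelled by their nodes. Our goal is exact exponential convergence with fixed gains far below \eqref{eq:old}.

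\section{Main Results}

\subsection{Algorithm}

Fix $\alpha,\beta>0$ and an integer $q\ge1$, and let $\beta_l=2^{l-1}\beta$ for $l=1,\dots,q$. Player $i$ runs
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\dot x_i&=P_{\Omega_i}\Big(x_i-\frac\alpha q\sum_{l=1}^qG_i(x_i,\eta_i^l)\Big)-x_i,&&x_i(0)\in\Omega_i,\\
\dot\theta_i^l&=\beta_l\sum_{j=1}^Na_{ij}(\eta_j^l-\eta_i^l),&&\theta_i^l(0)=0,\\
\eta_i^l&=\theta_i^l+\varphi_i(x_i).
\end{aligned}\right.
\end{equation}
For $q=1$ this is the algorithm of \cite{Liang}. With an absolute constant $C_0$ and a number $k$ specified below, the parameters are required to satisfy
\begin{equation}\label{eq:par}
\alpha\le\frac{\mu}{C_0\chi^4\kappa^2},\qquad
q\ge C_0\chi^4\rho^2,\qquad
\beta\ge\max\Big\{1,\ \frac{C_0\chi^2\kappa}{\mu}\,\tau(k)\Big\}.
\end{equation}

To see why several trackers help, consider an undirected graph. A tracker with gain $b$ multiplies a signal component with temporal frequency $\omega$ and graph eigenvalue $\lambda$ by $\mathrm i\omega/(\mathrm i\omega+b\lambda)$. This factor is close to $0$ or $1$ unless $b\lambda$ is comparable to $|\omega|$, which happens for only a bounded number of the dyadic gains. Most trackers therefore act like an instantaneous average over a neighborhood. Under random placement, the players in each such neighborhood form a strongly monotone game of their own.

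\subsection{Analysis}

Let $\theta^*=\mathbf 1\otimes\sigma^*-\varphi(x^*)$. Let $\mathcal B=\mathbb R^m$ if $\kappa_4=0$. Otherwise, let $\mathcal B$ be the ball of radius $10RN^3$ about the origin. In both cases $\sigma^*\in\mathcal B$.

\begin{theorem}\label{thm:eq}
Under \textbf{A1}--\textbf{A5}, the solution of \eqref{eq:alg} exists for all $t\ge0$, with $x(t)\in\Omega$ and $\sum_i\theta_i^l(t)=0$. The only equilibrium with these properties is $x=x^*$, $\theta^1=\dots=\theta^q=\theta^*$. If also \textbf{A6} holds and $\beta\ge1$, then all estimates $\eta_i^l(t)$ lie in $\mathcal B$.
\end{theorem}

\begin{proof}
Evaluating $G$ and $\varphi$ at $P_\Omega(x)$ gives a globally Lipschitz system. By variation of constants, its solution $x(t)$ is an average of points of $\Omega$, so it solves \eqref{eq:alg}. Weight balance conserves $\sum_i\theta_i^l$. As in \cite{Liang}, at an equilibrium $L\eta^l=0$, so $\eta^l=\mathbf 1\otimes\sigma(x)$ and $x=P_\Omega(x-\alpha F(x))$. The converse is immediate.

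Let $\kappa_4>0$ and $y=\eta^l-\mathbf 1\otimes\sigma(x)$. Then $\|y(0)\|\le R\sqrt N$. Each $\dot x_i$ is a difference of two points of $\Omega_i$, so $\frac d{dt}\|y\|\le-\beta\lambda_2\|y\|+R\sqrt N$ almost everywhere. Lemma \ref{lem:graph} gives $\|y\|\le9RN^{5/2}$. Finally, $\|\sigma(x)\|\le R$.
\end{proof}

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$ and a constant $C_1$, depending only on $\mu,\kappa_2,\kappa_3,\kappa_4,R$, with the following property. Suppose that \textbf{A1}--\textbf{A6} hold, $N\ge64\rho^2$, and the players are placed at random. For $0<\delta<1$, let
\[
k=C_1\big(m\ln N+\ln(1/\delta)\big).
\]
There is an event $\mathcal E$ of probability at least $1-\delta$ such that the following hold for all parameters satisfying \eqref{eq:par} and all $x(0)\in\Omega$.
\begin{enumerate}
\item On $\mathcal E$, the error $z=(x-x^*,\theta^1-\theta^*,\dots,\theta^q-\theta^*)$ satisfies
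\[
\|z(t)\|\le M e^{-c_*\min\{1,\beta\lambda_2\}t}\|z(0)\|.
\]
\item Put $r_0^2=\|x(0)-x^*\|^2/N$ and $\varsigma^2=\frac1N\sum_i\|\varphi_i(x_i^*)-\sigma^*\|^2$. For all $T\ge1$,
\[
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1{NT}\int_0^T\|x(t)-x^*\|^2dt\Big]
\le C_*\Big(\frac{r_0^2}{T^{3/4}}+\frac{\varsigma^2}{\sqrt{\beta T}}\Big).
\]
\end{enumerate}
The positive constants $c_*,C_*$ depend only on $\alpha,\mu,\kappa_1,\kappa_2,\kappa_3,\chi$. The factor $M$ may also depend on the graph and the gains.
\end{theorem}

Take $\delta=1/N$ and keep $m$ and the game constants fixed. By Lemma \ref{lem:graph}, one choice of $\alpha$, $q$ and $\beta=O(\log^2N)$ is admissible for every undirected graph on $N$ nodes satisfying \textbf{A5}. On $d$-dimensional tori, $\beta=O((\log N)^{2/d})$ is admissible.

The proof has three parts. We show that neighborhoods inherit monotonicity, compare the trackers with neighborhood averages, and combine the two facts in an estimate on time increments.

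\begin{definition}
A probability vector $p$ on the players is \emph{representative} if
\begin{equation}\label{eq:rep}
\sum_ip_i(x_i-x_i')^T\big(G_i(x_i,s)-G_i(x_i',s')\big)\ge\frac\mu2\sum_ip_i\|x_i-x_i'\|^2
\end{equation}
whenever $x,x'\in\Omega$, $s'\in\mathcal B$ and $s=s'+\sum_ip_i(\varphi_i(x_i)-\varphi_i(x_i'))$.
\end{definition}

Condition \eqref{eq:rep} involves all strategy profiles, which are too many for a union bound. The next lemma reduces it to averages of bounded numbers. Its convexification step is of Shapley--Folkman type \cite{Aubin}.

In the next two lemmas we normalize $\mu=\kappa_3=1$ by rescaling the costs and the aggregate, so that $\kappa_2\le\rho$. Let $E_i$ be the linear span of $\Omega_i-\Omega_i$.

\begin{lemma}\label{lem:mult}
Assume \textbf{A1}--\textbf{A4} and $N\ge64\rho^2$. For each $s\in\mathbb R^m$ and each unit vector $y\in\mathbb R^m$, there are $\zeta\in\mathbb R^m$ and numbers $\psi_i$ with
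\[
\|\zeta\|\le20\rho^2,\qquad\zeta^Ty\ge\frac1{16},\qquad|\psi_i|\le10^3\rho^4,\qquad\frac1N\sum_i\psi_i\ge\frac1{16},
\]
such that, for all $x_i\in\Omega_i$ and $v\in E_i$,
\begin{equation}\label{eq:mult}
v^TD_i(x_i,s)v+v^TU_i(x_i,s)y\ge\tfrac34\|v\|^2+\psi_i-\zeta^T(y-V_i(x_i)v).
\end{equation}
Moreover, $v^TD_i(x_i,s)v\ge\frac78\|v\|^2$.
\end{lemma}

\begin{proof}
For $x\in\Omega$ and $v_i\in E_i$, put $\bar v=\frac1N\sum_iV_iv_i$ and $a^2=\frac1N\sum_i\|v_i\|^2$. Then $\|\bar v\|\le a$. Differentiate \textbf{A3}, with shift $s-\sigma(x)$, at relative interior points of $\Omega$, and extend by continuity. This gives
\begin{equation}\label{eq:jac}
\frac1N\sum_iv_i^T(D_iv_i+U_i\bar v)\ge a^2.
\end{equation}
If only one $v_i$ is nonzero, we get $v_i^TD_iv_i\ge(1-\rho/N)\|v_i\|^2$. This proves the last claim.

Let $Q_i(x_i,v)=v^TD_iv+v^TU_iy-\frac34\|v\|^2$. By \eqref{eq:jac} and $\rho a\|y-\bar v\|\le a^2/16+4\rho^2\|y-\bar v\|^2$,
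\[
\frac1N\sum_iQ_i(x_i,v_i)+4\rho^2\|y-\bar v\|^2\ge\frac3{16}a^2.
\]
Now choose the pairs $(x_i,v_i)$ independently from finitely supported distributions. Then $\mathbb E\|y-\bar v\|^2\le\|y-\mathbb E\bar v\|^2+\mathbb Ea^2/N$. Also $\mathbb Ea^2\ge\|\mathbb E\bar v\|^2\ge\frac12-\|y-\mathbb E\bar v\|^2$. Since $4\rho^2/N\le1/16$, it follows that
\[
\frac1N\sum_i\mathbb EQ_i+5\rho^2\|y-\mathbb E\bar v\|^2\ge\frac1{16}.
\]
The attainable pairs $(\frac1N\sum_i\mathbb EQ_i,\ y-\mathbb E\bar v)$ form a convex set. It is disjoint from the open convex set $\{(b,w):b+5\rho^2\|w\|^2<1/16\}$. The latter projects onto all $w$ and is unbounded below in $b$, so a separating functional can be taken as $b+\zeta^Tw$. Hence
\[
\frac1N\sum_i\mathbb EQ_i+\zeta^T(y-\mathbb E\bar v)\ge\frac1{16}+\frac{\|\zeta\|^2}{20\rho^2}.
\]
Taking all $v_i=0$ gives both bounds on $\zeta$. Define
\[
\psi_i=\inf_{x_i,v}\big\{Q_i(x_i,v)+\zeta^T(y-V_iv)\big\}.
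\]
These numbers satisfy \eqref{eq:mult} and have average at least $1/16$. Finally, $\psi_i\le20\rho^2$, and $\psi_i\ge\inf_{r\ge0}(r^2/8-21\rho^2r)-20\rho^2\ge-10^3\rho^4$.
\end{proof}

\begin{lemma}\label{lem:sample}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-\delta$, all rows of all matrices $H_t$ with $t\ge\tau(k)$ are representative.
\end{lemma}

\begin{proof}
Fix $(s,y)$, and let $Y_i$ be the number $\psi$ of the player placed at node $i$. A uniformly permuted vector is negatively associated \cite{Joag}. In particular, $\mathbb E\prod_ig_i(Y_i)\le\prod_i\mathbb Eg_i(Y_i)$ for nonnegative functions $g_i$ that are all increasing or all decreasing. Hoeffding's bound therefore applies to sums of the $Y_i$ with coefficients of one sign. For a row $p$ of $H_{\tau(k)}$, apply it to the positive and negative parts of $p-\mathbf 1/N$. We obtain
\begin{equation}\label{eq:hoeff}
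\mathbb P\Big(\sum_ip_iY_i<\frac1{32}\Big)\le2\exp\Big(-\frac{k}{10^{10}\rho^8}\Big).
\end{equation}

Take a $1/(168\rho^2)$-net of unit vectors $y$. If $\kappa_4>0$, take a $1/(16\kappa_4)$-net of points $s$ in the ball of radius $11RN^3$. If $\kappa_4=0$, take the single point $s=0$. The two nets have at most $(1+336\rho^2)^m$ and $(1+352\kappa_4RN^3)^m$ points. For a suitable $C_1$, a union bound shows that, with probability at least $1-\delta$, we have $\sum_ip_i\psi_i\ge0$ for all pairs of net points and all rows of $H_{\tau(k)}$. The same then holds for the rows of $H_t$, $t\ge\tau(k)$, which are convex combinations of those rows.

Fix such a row $p$, a profile $x\in\Omega$, and $s$ in the larger ball (any $s$ if $\kappa_4=0$). For $v_i\in E_i$, put $y=\sum_ip_iV_iv_i$ and $a^2=\sum_ip_i\|v_i\|^2$. We claim that
\begin{equation}\label{eq:jacp}
\sum_ip_iv_i^T\big(D_i(x_i,s)v_i+U_i(x_i,s)y\big)\ge a^2/2.
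\end{equation}
For $y=0$, use the last claim of Lemma \ref{lem:mult}. Otherwise scale so that $\|y\|=1$, which gives $a\ge1$. Let $(s^\circ,y^\circ)$ be nearest net points. Averaging \eqref{eq:mult} at $(s^\circ,y^\circ)$ with weights $p_i$ shows that the left side of \eqref{eq:jacp} is at least
\[
\tfrac34a^2-(20\rho^2+\rho a)\|y-y^\circ\|-\kappa_4\|s-s^\circ\|(a^2+a)\ge a^2/2.
\]
Finally, integrate \eqref{eq:jacp}, with $v=x-x'$, along $x^r=x'+r(x-x')$ and $s^r=s'+\sum_ip_i(\varphi_i(x_i^r)-\varphi_i(x_i'))$ for $0\le r\le1$. When $\kappa_4>0$, we have $\|s^r-s'\|\le R$, so this path stays in the larger ball. The result is \eqref{eq:rep}.
\end{proof}

We return to the original units. A tracker with gain $b$ and zero initial state is the causal time-invariant operator
\[
K_bf(t)=f(t)-\int_0^tbLe^{-bL(t-r)}f(r)\,dr.
\]
Its frequency response is $\mathrm i\omega(\mathrm i\omega I+bL)^{-1}$. Define
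\begin{align*}
\mathcal D_b(f)&=\int_0^\infty\!\!\int_0^Tf(t)^T(I-H_{bh})f(t)\,dt\,\frac{dh}{h^{5/4}},\\
\mathcal R_b(f)&=\int_0^\infty\|\Delta_h(K_bf-H_{bh}f)\|_T^2\,\frac{dh}{h^{5/4}}.
\end{align*}
The first measures disagreement within neighborhoods. The second measures how far the tracker is from an instantaneous neighborhood average. The important feature of part 2 below is that its bound does not grow with $q$.

\begin{lemma}\label{lem:bank}
Under \textbf{A5}, the following hold for all signals $f$ and all $b,T>0$.
\begin{enumerate}
\item $\|K_bf\|_T\le C\chi^2\|f\|_T$.
\item $\sum_{l=1}^q\big(\mathcal D_{\beta_l}(K_{\beta_l}f)+\mathcal R_{\beta_l}(f)\big)\le C\chi^4[f]_T^2$.
\item The signal $\xi(t)=e^{-bLt}\xi_0$, $t\ge0$, satisfies
\[
[\xi]_T^2+\mathcal D_b(\xi)\le C\chi^4\sum_\lambda\min\{T,1/(b\lambda)\}^{3/4}\|(\xi_0)_\lambda\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
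Fix $\omega\ne0$ and a complex vector $f$. Put $w=|\omega|$, $A=\mathrm i\omega I+bL$, $K=\mathrm i\omega A^{-1}$ and $r_\lambda=b\lambda/w$. Split $f=f_-+f_+$, where $f_-$ collects the components with $r_\lambda\le1$. Let
\[
\varpi(r)=\min\{r^{1/4},1/r\},\qquad\Theta=\sum_\lambda\varpi(r_\lambda)\|f_\lambda\|^2.
\]
For any $z$, we have $\operatorname{Re}z^*Az=b\|z\|_S^2$ and $w\|z\|^2\le|z^*Az|+\chi b\|z\|_S^2$. Thus
\[
w\|z\|^2+b\|z\|_S^2\le3\chi|z^*Az|.
\]
Take $z=Kf-f_-$. Then $Az=\mathrm i\omega f_+-bLf_-$, so
\[
|z^*Az|\le w\|z\|_S\|S^{-1/2}f_+\|+\chi b\|z\|_S\|f_-\|_S\le\chi\sqrt{2w\Theta}\,\sqrt b\,\|z\|_S.
\]
Combining the two inequalities gives
\begin{equation}\label{eq:z}
\|z\|^2+(b/w)\|z\|_S^2\le18\chi^4\Theta.
\end{equation}
In particular,
\begin{equation}\label{eq:K1}
\|Kf\|^2\le C\chi^4\sum_\lambda\min\{1,1/r_\lambda\}\|f_\lambda\|^2.
\end{equation}
Part 1 follows from Plancherel's theorem and causality.

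The integral $\int_0^\infty(I-H_{bh})h^{-5/4}dh$ is an absolute multiple of $(bS)^{1/4}$. Using $Kf=f_-+z$, the bound $r^{1/4}\le1+r$ and \eqref{eq:z}, we get
\begin{equation}\label{eq:K2}
\int_0^\infty(Kf)^*(I-H_{bh})Kf\,\frac{dh}{h^{5/4}}\le C\chi^4w^{1/4}\Theta.
\end{equation}
Next, $Kf-H_{bh}f=z+(I-H_{bh})f_--H_{bh}f_+$ and $|1-e^{-\mathrm i\omega h}|^2\le\min\{4,w^2h^2\}$. Substitute $u=wh$ and use
\[
\int_0^\infty(1-e^{-ru})^2\frac{du}{u^{5/4}}\le Cr^{1/4},\qquad
\int_0^\infty u^2e^{-2ru}\frac{du}{u^{5/4}}\le Cr^{-7/4}
\]
for $f_-$ and $f_+$ respectively. Together with \eqref{eq:z}, this gives
\begin{equation}\label{eq:K3}
\int_0^\infty|1-e^{-\mathrm i\omega h}|^2\|Kf-H_{bh}f\|^2\frac{dh}{h^{5/4}}\le C\chi^4w^{1/4}\Theta.
\end{equation}

For part 2, causality lets us replace the signal by its reflection $f^\sharp$. Extend the time integrals to $\mathbb R$, and apply \eqref{eq:K2} and \eqref{eq:K3} to the Fourier transform. Since $\sum_{l\in\mathbb Z}\varpi(2^lr)\le9$ for all $r\ge0$, the sum is at most $C\chi^4[f^\sharp]_\infty^2$. Now use \eqref{eq:reflect}.

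For part 3, $\xi$ agrees with $K_b(\xi_0\mathbf 1_{[0,T]})$ up to time $T$. The transform of $\mathbf 1_{[0,T]}$ has modulus at most $\min\{T,2/w\}$. By \eqref{eq:K1} and \eqref{eq:K2}, the coefficient of $\|(\xi_0)_\lambda\|^2$ is at most
\[
C\chi^4\int_0^\infty w^{1/4}\min\Big\{1,\frac w{b\lambda}\Big\}\min\Big\{T,\frac2w\Big\}^2dw
\le C\chi^4\min\Big\{T,\frac1{b\lambda}\Big\}^{3/4}.\qedhere
\]
\end{proof}

Put $\tilde x=x-x^*$ and $\tilde\theta^l=\theta^l-\theta^*$. The next lemma allows nonzero initial tracker states, so it can be restarted at any time.

\begin{lemma}\label{lem:est}
Assume \textbf{A1}--\textbf{A5}, and let $C_0$ be a sufficiently large absolute constant. Suppose that all rows of $H_t$, $t\ge\tau$, are representative, that $\alpha$ and $q$ satisfy \eqref{eq:par}, and that $\beta\ge C_0\chi^2\kappa\tau/\mu$. Consider a solution of the differential equations in \eqref{eq:alg} with $x\in\Omega$, $\sum_i\theta_i^l=0$ and all $\eta_i^l\in\mathcal B$. Then, for $T\ge1$,
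\[
[\tilde x]_T\le C_*Z,\qquad
Z^2=\|\tilde x(0)\|^2+\frac1{q\kappa_3^2}\sum_{l=1}^q\sum_{\lambda>0}\min\Big\{T,\frac1{\beta\lambda}\Big\}^{3/4}\|\tilde\theta^l(0)_\lambda\|^2,
\]
where $C_*$ depends only on $\alpha,\mu,\kappa,\chi$.
\end{lemma}

\begin{proof}
Extend the solution to $t<0$ by the equilibrium. Then $\tilde x$ and
\[
u=\varphi(x)-\varphi(x^*),\qquad e^l=\eta^l-\mathbf 1\otimes\sigma^*,\qquad g=\frac1q\sum_lG(x,\eta^l)-F(x^*)
\]
are signals. So is $v=P_\Omega(x-\alpha F(x^*)-\alpha g)-x$, which equals $\dot x$ for $t\ne0$. Solving the tracker equations gives
\begin{equation}\label{eq:e}
e^l=u+\tilde\theta^l=K_{\beta_l}u+\xi^l,\qquad\xi^l(t)=e^{-\beta_lLt}\tilde\theta^l(0)\quad(t\ge0).
\end{equation}
Also,
\begin{equation}\label{eq:inc}
\Delta_h\tilde x(t)=\tilde x(0)\mathbf 1_{[0,h)}(t)+\int_0^hv(t-r)\,dr.
\end{equation}
Hence $\|\Delta_h\tilde x\|_T\le\sqrt h\,Z+h\|v\|_T$. Since also $\|\Delta_h\tilde x\|_T\le2\|\tilde x\|_T$, the number $X=[\tilde x]_T$ is finite. We shall bound
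\[
\mathcal I=\int_0^\infty\!\!\int_0^T\Delta_h\tilde x^T\Delta_hg\,dt\,\frac{dh}{h^{5/4}}
\]
from above and below.

\emph{Step 1: Lipschitz bounds.} The operator $K_b$ commutes with $\Delta_h$. By \textbf{A4} and parts 1 and 3 of Lemma \ref{lem:bank},
\begin{equation}\label{eq:g}
\|\Delta_hg\|_T\le C\chi^2\kappa\|\Delta_h\tilde x\|_T+\frac{\kappa_2}q\sum_l\|\Delta_h\xi^l\|_T,
\qquad\frac{\kappa_2}q\sum_l[\xi^l]_T\le C\chi^2\kappa Z.
\end{equation}
Thus $[g]_T\le C\chi^2\kappa(X+Z)$. Since $\alpha\chi^2\kappa\le1$, we also have $[v]_T\le2X+\alpha[g]_T\le C(X+Z)$.

For $1\le h\le2$, write $hv(t)=\int_0^h\Delta_rv(t)\,dr+\int_0^hv(t-r)\,dr$. By \eqref{eq:inc},
\[
\|v\|_T\le\int_0^2\|\Delta_rv\|_T\,dr+\|\Delta_h\tilde x\|_T+\sqrt2Z.
\]
Averaging over $h\in[1,2]$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:v}
\|v\|_T\le C(X+Z).
\end{equation}

\emph{Step 2: upper bound.} For $t\notin\{0,h\}$, nonexpansiveness of the projection gives
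\begin{equation}\label{eq:energy}
\frac d{dt}\|\Delta_h\tilde x\|^2\le\|\Delta_h(\tilde x+v)\|^2-\|\Delta_h\tilde x\|^2
\le-2\alpha\Delta_h\tilde x^T\Delta_hg+\alpha^2\|\Delta_hg\|^2.
\end{equation}
Let $B(h)$ be the sum of the jumps of $\|\Delta_h\tilde x\|^2$ in $[0,T]$. It equals $2\tilde x(0)^T(\tilde x(0)-\tilde x(h))$ for $h<T$, and $\|\tilde x(0)\|^2$ for $h>T$. For $h\le1$, we have $\|\tilde x(h)-\tilde x(0)\|\le\sqrt h\|v\|_T$. By \eqref{eq:hardy} and Cauchy--Schwarz, $\int_1^T\|\tilde x(h)\|h^{-5/4}dh\le X$. Therefore $\int_0^\infty|B(h)|h^{-5/4}dh\le CZ(X+Z)$. Integrating \eqref{eq:energy} and dropping the nonnegative terminal value, we obtain
\begin{equation}\label{eq:upper}
\mathcal I\le C\alpha\chi^4\kappa^2(X+Z)^2+C\alpha^{-1}Z(X+Z).
\end{equation}

\emph{Step 3: short lags.} Let $h_0=\tau/\beta\le1$, and let $X_0^2$ be the part of $X^2$ coming from $h<h_0$. By \eqref{eq:inc} and \eqref{eq:v},
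\[
X_0^2\le C(Z^2+h_0X^2).
\]
By \eqref{eq:g}, these lags contribute to $\mathcal I$ at least
\[
-C\chi^2\kappa X_0(X_0+Z)\ge-C\chi^2\kappa(Z^2+h_0X^2).
\]

\emph{Step 4: long lags.} Fix $h\ge h_0$, $t$ and $l$. The rows of $H=H_{\beta_lh}$ are representative. Drop the index $l$, and use primes for values at time $t-h$. Apply \eqref{eq:rep} to row $j$ with
\[
s'=\eta_j',\qquad s=\eta_j'+(H\Delta_hu)_j.
\]
In its $i$th term, replace $s'$ by $\eta_i'$ and $s$ by $\eta_i$. The difference of gradients changes by at most
\[
\kappa_2\big(\|e_i'-e_j'\|+\|e_i-e_j\|+\|(\Delta_he-H\Delta_hu)_j\|\big).
\]
Now sum over $j$. The matrix $H$ is doubly stochastic, and $\sum_{i,j}H_{ji}\|e_i-e_j\|^2=2e^T(I-H)e$. By Cauchy--Schwarz,
\[
\Delta_h\tilde x^T\big(G(x,\eta)-G(x',\eta')\big)\ge\frac\mu2\|\Delta_h\tilde x\|^2-C\kappa_2\|\Delta_h\tilde x\|\,W_l,
\]
where
\[
W_l^2=e^T(I-H)e+e'^T(I-H)e'+\|\Delta_he-H\Delta_hu\|^2.
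\]
By \eqref{eq:e}, parts 2 and 3 of Lemma \ref{lem:bank}, and $[u]_T\le\kappa_3X$,
\[
\frac1q\sum_l\int_{h_0}^\infty\!\!\int_0^TW_l^2\,dt\,\frac{dh}{h^{5/4}}\le C\chi^4\kappa_3^2\Big(\frac{X^2}q+Z^2\Big).
\]
After averaging over $l$, the long lags therefore contribute to $\mathcal I$ at least
\[
\frac\mu2(X^2-X_0^2)-C\chi^2\kappa_2\kappa_3X\Big(\frac X{\sqrt q}+Z\Big).
\]

Combining Steps 3 and 4 with \eqref{eq:upper} gives
\[
\frac\mu2X^2\le C\Big(\alpha\chi^4\kappa^2+\chi^2\kappa h_0+\frac{\chi^2\kappa_2\kappa_3}{\sqrt q}\Big)X^2+C_*Z(X+Z).
\]
The expression in parentheses is at most $\mu(2/C_0+1/\sqrt{C_0})$. For large $C_0$, the first term on the right is thus at most $\mu X^2/4$. The claim follows after enlarging $C_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal E$ be the event of Lemma \ref{lem:sample}. On $\mathcal E$, Theorem \ref{thm:eq} shows that Lemma \ref{lem:est} applies to the solution and to all its forward time shifts. We let $C_*$ change from line to line. By \eqref{eq:hardy},
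\begin{equation}\label{eq:L2}
\|\tilde x\|_T^2\le C_*T^{1/4}Z^2.
\end{equation}

For part 1, put $\gamma=\min\{1,\beta\lambda_2\}$ and
\[
\mathcal V=\gamma^{3/4}\|\tilde x\|^2+\frac1{q\kappa_3^2}\sum_l\|\tilde\theta^l\|^2.
\]
Then $Z^2\le\gamma^{-3/4}\mathcal V(0)$. Since the blocks of $\tilde\theta^l(0)$ sum to zero, $\|\xi^l(t)\|\le e^{-\gamma t}\|\tilde\theta^l(0)\|$. Hence \eqref{eq:e} and part 1 of Lemma \ref{lem:bank} give
\[
\|\tilde\theta^l\|_T^2\le C_*\|\tilde x\|_T^2+\gamma^{-1}\|\tilde\theta^l(0)\|^2.
\]
For $T\ge1/\gamma$, it follows that
\[
\frac1T\int_0^T\mathcal V\,dt\le C_*(\gamma T)^{-3/4}\mathcal V(0).
\]
Choose $T$ to be a constant multiple of $1/\gamma$ such that the right side is at most $\mathcal V(0)/4$. Then $\mathcal V(t_1)\le\mathcal V(0)/2$ for some $t_1\in[T/2,T]$. Restarting at $t_1$ and repeating halves $\mathcal V$ along a sequence of times with gaps in $[T/2,T]$. Between these times, Gronwall's inequality bounds the growth by a fixed factor. This proves part 1.

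For part 2, $\tilde\theta^l(0)=-\theta^*$ is a random permutation of $N$ vectors with mean zero and mean square $\varsigma^2$. For each unit vector $f\perp\mathbf 1$,
\[
\mathbb E\Big\|\sum_if_i\theta_i^*\Big\|^2=\frac{N\varsigma^2}{N-1}\le2\varsigma^2.
\]
Counting eigenvalues with multiplicity, Lemma \ref{lem:graph} gives
\[
\sum_{\lambda>0}\min\{1,(\beta T\lambda)^{-3/4}\}\le\int_0^1\frac{3Nr^{-2/3}}{\sqrt{\beta T}}\,dr=\frac{9N}{\sqrt{\beta T}}.
\]
Thus $\mathbb EZ^2\le Nr_0^2+18N\kappa_3^{-2}\varsigma^2T^{3/4}(\beta T)^{-1/2}$. Substitute this in \eqref{eq:L2} and divide by $NT$.
\end{proof}

The bank raises the largest gain by the factor $2^{q-1}$. In the following case it can be dispensed with.

\begin{theorem}\label{thm:scalar}
Assume \textbf{A1}--\textbf{A6} with $m=1$, $\kappa_4=0$, an undirected graph and $N\ge64\rho^2$. Let $0<\delta<1$ and $k=10^{10}\rho^8\ln(2N/\delta)$. Under random placement, with probability at least $1-\delta$, algorithm \eqref{eq:alg} with $q=1$ converges exponentially for all $x(0)\in\Omega$ and all positive parameters satisfying
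\[
\alpha\le\frac{\mu}{256\kappa^2},\qquad\beta\ge C_2\rho^8\tau(k),
\]
where $C_2$ is an absolute constant.
\end{theorem}

\begin{proof}
Normalize $\mu=\kappa_3=1$, and use the notation of the proof of Lemma \ref{lem:est}. Take $\zeta>0$ and $\psi_i$ from Lemma \ref{lem:mult} with $y=1$. They serve for all $s$, because $\kappa_4=0$. By homogeneity, for every real $y$ and every $v\in E_i$,
\[
v^TD_iv+v^TU_iy\ge\tfrac34\|v\|^2+\psi_iy^2-\zeta y(y-V_iv).
\]
Take $v=\tilde x_i$ and $y=e_i$, and integrate along the segment from $(x_i^*,\sigma^*)$ to $(x_i,\eta_i)$. Since $e-u=\tilde\theta$, summing over $i$ gives
\[
\tilde x^Tg\ge\tfrac34\|\tilde x\|^2+\sum_i\psi_ie_i^2-\zeta e^T\tilde\theta.
\]
Let $\tau=\tau(k)$ and $H=H_\tau$. By \eqref{eq:hoeff}, with probability at least $1-\delta$, all entries of $H\psi$ are at least $1/32$. Using $I-H\preceq\tau S$, we then get
\begin{align*}
\sum_i\psi_ie_i^2&\ge\frac{\|e\|^2}{32}-10^3\rho^4\sum_{i,j}H_{ji}|e_i^2-e_j^2|\\
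&\ge\frac{\|e\|^2}{32}-10^3\rho^4\sqrt{8\tau}\,\|e\|_S\|e\|
\ge\frac{\|e\|^2}{64}-C\rho^8\tau\|e\|_S^2.
\end{align*}
Let $S^+$ be the pseudoinverse of $S$, let $\varepsilon=1/1280$, and put
\[
\mathcal V=\frac{\|\tilde x\|^2}{2\alpha}+\frac\zeta{2\beta}\tilde\theta^TS^+\tilde\theta+\frac\varepsilon2\|e\|^2,\qquad
\mathcal Q=\|\tilde x\|^2+\|e\|^2.
\]
As in \eqref{eq:energy}, the derivative of the first term is at most $-\tilde x^Tg+\alpha\|g\|^2/2\le-\tilde x^Tg+\mathcal Q/256$. The derivative of the second is $-\zeta e^T\tilde\theta$. Since $\dot e=-\beta Se+\dot u$ and $\|\dot u\|\le\|\dot x\|\le3(\|\tilde x\|+\|e\|)$, the derivative of the third is at most $-\varepsilon\beta\|e\|_S^2+\mathcal Q/256$. For large $C_2$, these bounds add up to $\dot{\mathcal V}\le-\mathcal Q/128$. The forms $\mathcal V$ and $\mathcal Q$ are both equivalent to $\|\tilde x\|^2+\|\tilde\theta\|^2$, so the convergence is exponential.
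\end{proof}

\begin{remark}
The proof in \cite{Liang} treats the whole tracking error as a disturbance, which is why $\lambda_2$ enters its gain condition. Lemma \ref{lem:est} tolerates large disagreement between distant players. Its use of time increments follows the idea of multipliers and integral quadratic constraints \cite{Megretski}. Part 2 of Lemma \ref{lem:bank} is a square function estimate of Littlewood--Paley type \cite{Stein}.
\end{remark}

\section{Examples}

Two explicit quadratic games show the limits of Theorem \ref{thm:main}. Both have $\varphi_i(x_i)=x_i$ and no constraints.

The first is scalar, with
\[
\vartheta_i=\tfrac12(1+r_i/N)x_i^2-r_ix_i\sigma,\qquad G_i=x_i-r_i\eta_i.
\]
Here $r_i=2$ for $\lfloor N/16\rfloor$ players, called followers, and $r_i=0$ for the rest. Since $\|r\|\le\sqrt N/2$, the game assumptions hold with $\mu=1/2$, $\kappa_1=\kappa_3=1$, $\kappa_2=2$ and $\kappa_4=0$.

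The second has identical players with $x_i\in\mathbb R^2$. If $O$ is the rotation by $\pi/2$, then
\[
\vartheta_i=\tfrac12\|x_i\|^2-x_i^TO\sigma,\qquad G_i=x_i+Ox_i/N-O\eta_i.
\]
The game assumptions hold with $\mu=\kappa_2=\kappa_3=1$, $\kappa_1=2$ and $\kappa_4=0$.

\begin{theorem}\label{thm:lower}
Let all edge weights equal one.
\begin{enumerate}
\item For each $d\ge1$ there is $c_d>0$ with the following property. Place the first game at random on $\mathbb Z_n^d$, where $N=n^d$. With probability tending to one as $n\to\infty$, algorithm \eqref{eq:alg} has an unbounded solution whenever
\[
2^{q-1}\beta\le c_d\,\alpha(\ln N)^{2/d}.
\]
For large $n$ and a suitable placement, the same holds whenever $2^{q-1}\beta\le c_d\,\alpha N^{2/d}$.
\item Place the second game on the directed ring, and fix $\alpha$ and $q$. If $\beta=o(N)$, then \eqref{eq:alg} has an unbounded solution for all large $N$.
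\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar K(s)=\frac1q\sum_ls(sI+\beta_lL)^{-1}$ and $\Gamma=\operatorname{diag}(r_i)$. In the first game, the Laplace transform $\hat x$ of a bounded solution satisfies
\[
\big((s+\alpha)I-\alpha\Gamma\bar K(s)\big)\hat x(s)=x(0),\qquad s>0.
\]
If this matrix is singular for some $s>0$, then some $x(0)$ gives an unbounded solution.

Suppose that a cube of side $\ell<n$ contains only followers. The product of sines $\prod_{a=1}^d\sin(\pi j_a/(\ell+1))$, extended by zero and normalized, is a unit vector $f$ with $f^TLf\le d\pi^2/\ell^2$. Let $\beta_q\le\alpha\ell^2/(16d\pi^2)$. Then
\[
f^T\bar K(\alpha/4)f\ge1-4\beta_qf^TLf/\alpha\ge3/4.
\]
Hence the largest eigenvalue of $\Gamma^{1/2}\bar K(s)\Gamma^{1/2}$ is at least $3/2$ at $s=\alpha/4$. It is at most $2$ for all $s>0$. By continuity it equals $1+s/\alpha$ for some $s>0$, which gives the required singularity.

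A suitable placement produces such a cube with $\ell$ proportional to $n$. For random placement we use the rare-region argument familiar from Lifshitz tails \cite{Sznitman}. Take the largest $\ell$ with $32^{\ell^d}\le\sqrt N$. For large $n$, reveal the players in $\lfloor N/(64\ell^d)\rfloor$ disjoint cubes, one node at a time. Each is a follower with conditional probability at least $1/32$. The probability that no cube is filled with followers is therefore at most
\[
(1-N^{-1/2})^{\lfloor N/(64\ell^d)\rfloor}\longrightarrow0.
\]
This proves part 1.

For part 2, identify $\mathbb R^2$ with $\mathbb C$, so that $O$ is multiplication by $\mathrm i$. Let $x(0)$ be an eigenvector of $L$ with eigenvalue $\lambda=1-e^{\pm2\pi\mathrm i/N}$. By the same Laplace argument, the solution is unbounded if
\[
1+\frac{\mathrm i}N+\frac{\beta\lambda z}\alpha-\mathrm i\,\Phi(z)=0,\qquad
\Phi(z)=\frac1q\sum_{l=1}^q\frac z{z+2^{l-1}},
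\]
has a root with $\operatorname{Re}(\lambda z)>0$. The nonconstant rational function $\Phi$ takes the value $-\mathrm i$ at some point $z_0$. This point is finite and not real, since $\Phi(\infty)=1$ and $\Phi$ has real coefficients. As $\beta\lambda\to0$, Hurwitz's theorem gives roots converging to $z_0$. The two choices of $\lambda/|\lambda|$ converge to $\mathrm i$ and $-\mathrm i$. For one of them, $\operatorname{Re}(\lambda z)>0$ when $N$ is large.
\end{proof}

\section{Conclusions}

Under \textbf{A1}--\textbf{A6}, randomly placed players on an undirected network need only communicate fast enough to sample a neighborhood of logarithmic size. The spectral gap still enters the exponential rate, but it is absent from the gain condition and from the $O(T^{-1/2})$ bound on the time-averaged error. On tori, the resulting order of the gain cannot be improved within the family \eqref{eq:alg}. We have not determined whether a single tracker suffices for vector aggregates or non-affine coupling, or whether the exponential dependence of the largest gain on $\rho^2$ can be avoided.

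\end{document}
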